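# ANALYSIS OF THE FILTERED LEVEL SET METHOD FOR TWO-PHASE CONDUCTORS: LOCAL CONVERGENCE IN THE PLANE, FAILURE AND CORRECTION IN HIGHER DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The level set method of Amstutz and Andrä is analyzed when the design is the coefficient of a two-phase conductivity equation and the topological derivative is smoothed by a Gaussian filter of width $\varepsilon$. In the plane, consider a smooth interior shape which satisfies the topological optimality condition strictly. We prove that it attracts the iterates exponentially, up to an error $O(\varepsilon)$ and from a neighborhood independent of $\varepsilon$, if and only if its first shape derivative vanishes and its second one is coercive. In higher dimensions the method can converge to shapes which stay far from stationary as $\varepsilon\to0$. A change of the constants in the sensitivity restores local convergence, under an additional Legendre-type condition and a bound on the steps.

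*Mathematics Subject Classification.* 49M05, 49Q10, 49Q12, 35R35.

*Key words and phrases.* Topology optimization, level set method, topological derivative, shape Hessian, sensitivity filter.

## 1. Introduction

The method of Amstutz and Andrä [6] optimizes a domain by repeatedly averaging its level set function with the topological derivative. It is widely used (see, *e.g.*, [8]), notably for problems in which the design enters the principal part of the state equation. Its analysis in [5] concerns a design acting as a source term, and shows that nondegenerate accumulation points are optimal. Related algorithms have since been proven to converge for source and potential controls [9, 21]. As noted in [21], it is unclear how such results transfer to the principal part. We know of no published convergence proof for the iteration of [6] in that case.

The difficulty lies at the interface. For a source term, a single continuous function describes both the creation of inclusions and the motion of boundaries. In the principal part, the topological derivative has two different traces on the interface, and in general neither is the shape gradient. Implementations smooth this jump, by a filter or by averaging onto the nodes of the mesh. The position of the computed interface is then decided by the smoothing, and there is no obvious reason for it to be optimal. Modified sensitivities which reconcile the two derivatives have been built in [7, 12].

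In this paper we keep the original iteration and model the smoothing by a Gaussian filter of width $\varepsilon$. For planar conductors, two identities explain why it works.

- The *mean* of the two traces of the topological derivative is the shape gradient.
- Their *difference* is the leading coefficient of the shape Hessian.

That difference also sets the slope of the level set function, so the iteration divides the gradient by the leading coefficient of the Hessian. As a result even full steps are stable near a nondegenerate optimum.

Our main result is Theorem 7.1. It concerns smooth shapes which do not touch the outer boundary and satisfy the topological optimality condition strictly. In the plane, such a shape is a uniform exponential attractor, up to $O(\varepsilon)$, exactly when it is stationary with an $L^2$-coercive second shape derivative. No line search is needed and no accumulation point is assumed. The result is local, so it does not describe the early iterations in which the topology changes.

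In dimension $d\ge3$ the first identity is false. Theorem 8.1 gives a problem whose unique minimizer is a ball, and for which the method converges to a ball of the wrong radius, however small $\varepsilon$ is. The remedy is to use the planar constants in every dimension. Theorem 7.1 covers this corrected method, under a Legendre-type condition and a bound on the steps. In isotropic elasticity with proportional phases, the first identity holds only for $d=3$ and Poisson ratio $1/5$. Convergence in elasticity is not addressed.

Several ingredients come from earlier work. Sensitivity filters go back to Sigmund [20], and filtered energy densities are used heuristically in evolutionary methods [16]. With full steps the iteration resembles the threshold dynamics of [17]. The splitting of fields at an interface is classical [15], and links between nucleation and interface stability appear in [13]. Our nonlinear argument is a discrete version of linearization by maximal regularity [10].

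Sections 2 to 4 present the problem, its optimality conditions and the algorithm. The iteration is linearized in Section 5, and the linear recurrence is estimated in Section 6. Convergence is proven in Section 7. Section 8 contains the example, and an appendix deals with elasticity.

## 2. Problem statement

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded domain with smooth boundary. We are given positive numbers $a^+\ne a^-$, a real number $\nu$, and functions $f\in C^\infty(\bar D)$ and $J\in C^\infty(\bar D\times\mathbb R)$. For a measurable set $\Omega\subset D$, let $a=a^-$ in $\Omega$ (the phase $-$) and $a=a^+$ elsewhere (the phase $+$). We minimize

$$j(\Omega)=\int_DJ(x,y)\,dx+\nu|\Omega|,\tag{2.1}$$

where the state $y\in H^1_0(D)$ and the adjoint state $z\in H^1_0(D)$ solve

$$-\operatorname{div}(a\nabla y)=f,\qquad-\operatorname{div}(a\nabla z)=-\partial_yJ(x,y).\tag{2.2}$$

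A *smooth shape* is a nonempty open set $\Omega\subset\subset D$ with $C^\infty$ boundary $\Gamma$. Its outer normal is $\mathbf n$. For a function with traces $w^\pm$ on $\Gamma$ we write

$$[\![w]\!]=w^+-w^-,\qquad\{w\}=\tfrac12(w^++w^-).$$

Points near $\Gamma$ are written $s+r\mathbf n(s)$, $s\in\Gamma$, and identified with $(s,r)$.

We fix $\gamma\in(0,1)$ and set $X=C^{1,\gamma}(\Gamma)$ and $X_*=C^{1,\gamma/2}(\Gamma)$. Let $\zeta(r)$ be a cutoff with small support, equal to $1$ near $0$. For $h\in X$ we define

$$T_h(s,r)=(s,r+\zeta(r)h(s)),\qquad\Omega_h=T_h(\Omega),$$

with $T_h$ extended by the identity. Throughout, $\delta_1>0$ is a small constant independent of $\varepsilon$.

**Lemma 2.1.** *For $\|h\|_X\le\delta_1$, the state and adjoint state of $\Omega_h$, composed with $T_h$, depend smoothly on $h$ in the $C^{1,\gamma}$ norm of each closed phase.*

*Proof.* We use the Schauder estimate for transmission problems (see, *e.g.*, [22]). It applies to a uniformly elliptic Dirichlet problem whose coefficients are $C^\gamma$ on each side of a smooth interior interface. For a right hand side $f_0+\operatorname{div}\mathbf f$, it bounds the piecewise $C^{1,\gamma}$ norm of the solution by $\|f_0\|_\infty$ and the piecewise $C^\gamma$ norm of $\mathbf f$. After transport by $T_h$, the coefficients and data of (2.2) are smooth functions of $h$ in these spaces. The implicit function theorem concludes. □

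Every statement made for $\gamma$ also holds for $\gamma/2$. Since elements of $X$ are limits in $X_*$ of smooth functions, formulas known for smooth $h$ extend to $X$.

## 3. Optimality conditions

Changing the material in a small ball $\omega$, centered at an interior point $x$ of the phase $\pm$, changes $j$ by $\pm|\omega|\,g^{\rm top}(x)+o(|\omega|)$, where [3, 4]

$$g^{\rm top}=\nu+\frac{d\,(a^--a^+)}{(d-1)a^\pm+a^\mp}\;a^\pm\nabla y\cdot\nabla z\quad\text{in the phase }\pm.\tag{3.1}$$

For a sensitivity $g$, the topological optimality condition is

$$g\le0\ \text{ in }\Omega,\qquad g\ge0\ \text{ in }D\setminus\bar\Omega.\tag{3.2}$$

The tangential gradients $\nabla_\Gamma y$, $\nabla_\Gamma z$ and the fluxes $q_y=a\partial_{\mathbf n}y$, $q_z=a\partial_{\mathbf n}z$ do not jump across $\Gamma$. The shape gradient is [14, 19]

$$S=\nu+(a^--a^+)\Big(\nabla_\Gamma y\cdot\nabla_\Gamma z+\frac{q_yq_z}{a^+a^-}\Big).\tag{3.3}$$

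More precisely, if $\mathcal S(h)$ denotes the shape gradient of $\Omega_h$ composed with $T_h$, then

$$\frac d{dt}j(\Omega_{h+tw})\Big|_{t=0}=\int_\Gamma\mathcal S(h)\,w\,\det(I+h\nabla_\Gamma\mathbf n)\,ds.\tag{3.4}$$

When $S=0$, the second derivative of $h\mapsto j(\Omega_h)$ at $0$ is therefore represented by $D\mathcal S(0)$, which is symmetric in $L^2(\Gamma)$.

We also introduce the *energy sensitivity*

$$g^{\rm en}=\nu+k\,a\nabla y\cdot\nabla z,\qquad k=2\,\frac{a^--a^+}{a^-+a^+},\tag{3.5}$$

and, for $0<\lambda<1$, the number

$$\Lambda(\lambda)=\frac12\sum_\pm\frac{a^\mp}{(1-\lambda)a^\pm+\lambda a^\mp}=1+\frac{(1-\lambda)(\frac12-\lambda)[\![a]\!]^2}{a^+a^-+\lambda(1-\lambda)[\![a]\!]^2}.\tag{3.6}$$

**Proposition 3.1.** *The following holds for every shape $\Omega_h$, $\|h\|_X\le\delta_1$.*

1. *In every dimension, $\{g^{\rm en}\}=S$.*
2. *If $d=2$, then $g^{\rm top}=g^{\rm en}$.*
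3. *Where $\nabla_\Gamma y=0$ we have $\{g^{\rm top}\}-\nu=\Lambda(1/d)(S-\nu)$, and $\Lambda(1/d)>1$ if $d\ge3$.*

*Proof.* The traces of $a\nabla y\cdot\nabla z$ are $a^\pm\nabla_\Gamma y\cdot\nabla_\Gamma z+q_yq_z/a^\pm$. Their mean is $(a^++a^-)/2$ times the bracket in (3.3), which gives the first claim. The others follow by substitution in (3.1). □

The convergence analysis concerns shapes with the following properties.

**Assumption 3.2.** The shape $\Omega$ is smooth and, for $g=g^{\rm en}$:

1. there is $c>0$ such that $g\le-c$ in $\Omega$ and $g\ge c$ in $D\setminus\bar\Omega$;
2. for every $s\in\Gamma$ and every unit tangent vector $\tau$,

$$m(s,\tau):=\frac{k\big([\![a]\!]\,\partial_\tau y\,\partial_\tau z+[\![1/a]\!]\,q_yq_z\big)}{[\![g]\!]}>0.$$

We set $\bar\kappa=\min(1,1/\max m)$.

If $d=2$, the numerator of $m$ is $[\![g]\!]$. Hence $m\equiv1$ and $\bar\kappa=1$, and Assumption 3.2 reduces to the strict form of (3.2) for the topological derivative.

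## 4. Description of the algorithm

Let $K(x)=(2\pi)^{-d/2}e^{-|x|^2/2}$ and $K_\varepsilon=\varepsilon^{-d}K(\cdot/\varepsilon)$. Let $g$ be one of the two sensitivities, extended by zero outside $D$, and set $\phi_\Omega=K_\varepsilon*g_\Omega$.

**Algorithm**

1. Choose $\Omega_0$, and set $\kappa_0=1$ and $\psi_1=\phi_{\Omega_0}$.
2. For $n\ge1$, set $\Omega_n=[\psi_n<0]\subset D$, choose $\kappa_n\in[0,1]$, and let
$$\psi_{n+1}=(1-\kappa_n)\psi_n+\kappa_n\phi_{\Omega_n}.$$

The spherical update of [5, 6] differs only by a normalization of $\psi_n$ and a reparametrization of the step, so it produces the same shapes. The full first step is the choice of [5, Section 8.2].

We call $\Omega$ a *fixed shape* if $\Omega=[\phi_\Omega<0]$. The filter cannot be omitted: without it, every shape satisfying (3.2) strictly would be fixed, whether stationary or not.

Let $\Phi$ be the standard normal distribution function.

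**Lemma 4.1.** *Let $\Omega$ be a smooth shape. For small $\varepsilon$, the following holds uniformly for $\|h\|_X\le\delta_1$, with $g$ and $\phi$ associated with $\Omega_h$.*

1. *Let $x\in\partial\Omega_h$, with normal $\mathbf n_h$. On bounded sets of $w\in\mathbb R^d$, and in $C^1$ with respect to $w$,*
$$\phi(x+\varepsilon w)=g^-(x)+[\![g]\!](x)\,\Phi(w\cdot\mathbf n_h)+O(\varepsilon^\gamma).$$
*In particular $\phi(x)=\{g\}(x)+O(\varepsilon^\gamma)$. For $h=0$ the error is $O(\varepsilon)$.*
2. *We have $|\phi|+\varepsilon|\nabla\phi|\le C$. If $\pm g\ge c>0$ in the phases $\pm$, there is $M$ such that $\pm\phi\ge c/4$ at the points of the phase $\pm$ lying at distance at least $M\varepsilon$ from $\partial\Omega_h$.*

*Proof.* By Lemma 2.1, $g$ is bounded and piecewise $C^\gamma$. Hence $g(x+\varepsilon w')$ differs from $g^\pm(x)$ by $O(\varepsilon^\gamma|w'|^\gamma)$ whenever $\pm w'\cdot\mathbf n_h\ge C\varepsilon^\gamma|w'|^{1+\gamma}$. Integrating against $K(w-w')$ and its gradient gives the first claim. For $h=0$ the same argument works with exponent $1$.

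The upper bound in the second claim is immediate. For the lower bound, the mass of $K_\varepsilon(x-\cdot)$ on $D$ is at least $1/3$, while its mass on the opposite phase is small for large $M$. □

**Proposition 4.2.** *Suppose that $\Omega_{h^\varepsilon}$ is a fixed shape for the width $\varepsilon$, and that $h^\varepsilon\to0$ in $X$ as $\varepsilon\to0$. Then $\Omega$ satisfies (3.2), and $\{g\}=0$ on $\Gamma$. If $g=g^{\rm en}$, this means that $S=0$.*

*Proof.* The filtered sensitivities converge pointwise to $g_\Omega$ in $D\setminus\Gamma$, which gives (3.2). They vanish on $\partial\Omega_{h^\varepsilon}$, so Lemma 4.1 and Proposition 3.1 give the rest. □

## 5. Variation of the filtered sensitivity with respect to boundary perturbations

In Sections 5 to 7 we take $g=g^{\rm en}$ and impose Assumption 3.2. Constants are independent of $\varepsilon$ and of the steps. Let $Y$ be the space $X$ with the norm

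$$\|v\|_Y=\|v\|_{C^\gamma}+\varepsilon\|v\|_X.$$

We evaluate the filtered sensitivity of $\Omega_h$ on a nearby surface:

$$\mathcal F(h,v)(s)=\phi_{\Omega_h}\big(s,\,h(s)+\varepsilon v(s)\big),\qquad\|h\|_X\le\delta_1,\quad\|\varepsilon v\|_X\le\delta_1.$$

We also set

$$b=\frac{[\![g]\!]}{\sqrt{2\pi}}>0,\qquad L=b^{-1}D_h\mathcal F(0,0),\qquad L_0=b^{-1}D\mathcal S(0).$$

**Lemma 5.1.** *The map $\mathcal F:X\times Y\to Y$ and its first two derivatives are bounded by $C(1+\|v\|_Y)^{N}$, for some fixed $N$. Moreover,*

$$\|\mathcal F(0,0)-S\|_Y+\|D_v\mathcal F(0,0)-b\,I\|_{Y\to Y}\le C\varepsilon,\tag{5.1}$$

$$\|L-L_0\|_{X\to C^0}\le C\varepsilon^{\gamma/2}.\tag{5.2}$$

*Proof.* We work in a chart $\mathbf x(s)$ of $\Gamma$. We transport the convolution integral by $T_h$ and insert a fixed cutoff $\chi$ around $(s,0)$. For $\delta_1$ small, the kernel of the far part is exponentially small, together with its derivatives. The near part is

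$$\int_{\mathbb R^{d-1}\times\mathbb R}\chi(\varepsilon\sigma,\varepsilon\varrho)\,K(\Xi)\,G_h(s+\varepsilon\sigma,\varepsilon\varrho)\,d\sigma\,d\varrho.\tag{5.3}$$

Here $G_h$ is $g_{\Omega_h}\circ T_h$ multiplied by the Jacobians, and

$$\Xi=\frac{(\mathbf x+h\mathbf n)(s+\varepsilon\sigma)-(\mathbf x+h\mathbf n)(s)}\varepsilon+\varrho\,\mathbf n(s+\varepsilon\sigma)-v(s)\mathbf n(s).$$

Fix $(\sigma,\varrho)$ and view each factor as an element of the algebra $C^\gamma$ in the variable $s$. Translations in $s$ preserve the phases, so by Lemma 2.1 the last factor is a uniformly smooth function of $h$. The function $\Xi$ is affine in $(h,v)$, and its constant and linear parts have norms $O(1+|\sigma|+|\varrho|)$. Since $T_h$ is bi-Lipschitz,

$$|\Xi|\ge c\big(|\sigma|+(|\varrho|-\|v\|_\infty)_+\big).$$

The decay of $K$ and of its derivatives now gives the stated bounds with values in $C^\gamma$.

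By the chain rule, $\varepsilon\nabla_s\mathcal F$ is the product of $\nabla_s(\mathbf x+(h+\varepsilon v)\mathbf n)$ with the analogue of $\mathcal F$ in which $\nabla K$ replaces $K$. This gives the bounds with values in $Y$.

At $(0,0)$ all functions involved are smooth in each phase. Expanding (5.3) and its $v$-derivative in $\varepsilon$ gives $\phi_\Omega=\{g\}+O(\varepsilon)$ and $\varepsilon\partial_{\mathbf n}\phi_\Omega=b+O(\varepsilon)$ in $C^2(\Gamma)$. With Proposition 3.1 this proves (5.1).

Finally, let $\|h\|_X=1$. By Lemma 4.1, the function $t\mapsto\mathcal F(th,0)-\mathcal S(th)$ is $O(\varepsilon^\gamma)$ in $C^0$, and its second derivative is bounded. A difference quotient with increment $\varepsilon^{\gamma/2}$ gives (5.2). □

We now identify the principal part of $L$. Fix $s_0\in\Gamma$ and a chart centered at $s_0$ whose metric is Euclidean at $s_0$. For $\xi\in\mathbb R^{d-1}$ define

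$$p(\xi)=1-e^{-|\xi|^2/2}+2\,m\Big(s_0,\frac\xi{|\xi|}\Big)\,|\xi|\int_{|\xi|}^\infty e^{-\varrho^2/2}d\varrho.\tag{5.4}$$

Let $P$ be the Fourier multiplier with symbol $\varepsilon^{-1}p(\varepsilon\xi)$. For small $\eta>0$, let $\vartheta$ be a fixed bump function, rescaled so that it is supported in $|s|<\eta$ and equals $1$ for $|s|\le\eta/2$.

**Lemma 5.2.** *With the norm of $Y$ taken on $\mathbb R^{d-1}$, and with $C$ independent of $\eta$ and $s_0$,*

$$\|\vartheta Lh-P(\vartheta h)\|_Y\le C\eta\|h\|_X+C_\eta\big(\|h\|_{X_*}+\varepsilon\|h\|_X\big).\tag{5.5}$$

*Proof.* We call a term *negligible* if it is bounded by the right hand side of (5.5). We freeze coefficients at $s_0$ by means of the inequality

$$[cw]_\gamma\le\|c\|_\infty[w]_\gamma+[c]_\gamma\|w\|_\infty$$

for Hölder seminorms, applied with $\|c\|_\infty=O(\eta)$. Set $w=\vartheta h$.

(1) *The variation of the sensitivity.* Let $y'$ and $z'$ be the Eulerian shape derivatives in the direction $h$. Thus $y'$ is the derivative of the transported state minus $\zeta h\,\partial_ry$. By Lemma 2.1, their piecewise $C^{1,\gamma}$ norms are $O(\|h\|_X)$ and their piecewise $C^1$ norms are $O(\|h\|_{X_*})$.

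In each phase $\Delta y'=0$ and $a\Delta z'=\partial_y^2J\,y'$. Differentiating the transmission conditions gives (see [1, 14])

$$[\![y']\!]=-[\![1/a]\!]\,q_y\,h,\qquad[\![a\partial_{\mathbf n}y']\!]=[\![a]\!]\operatorname{div}_\Gamma(h\nabla_\Gamma y),$$

and likewise for $z'$. Off $\Gamma$, the derivative of $g$ is $g'=ka(\nabla y'\cdot\nabla z+\nabla y\cdot\nabla z')$.

Extend $\vartheta$ to $(s,r)$ by multiplying it by an even cutoff in $|r|<\eta$, equal to $1$ near $r=0$. Let $u=\vartheta y'$. For $r\ge0$ put

$$U=u(s,r)-u(s,-r),\qquad W=a^+u(s,r)+a^-u(s,-r).$$

The flat Laplacians of $U$ and $W$ have the form $f_0+\operatorname{div}\mathbf f$, with $f_0$ negligible in $L^\infty$ and $\mathbf f$ negligible in $C^\gamma$. At $r=0$, with coefficients frozen at $s_0$,

$$U=-[\![1/a]\!]\,q_y\,w,\qquad\partial_rW=[\![a]\!]\,\nabla_\Gamma y\cdot\nabla w,$$

up to terms negligible in $C^{1,\gamma}$ and $C^\gamma$, respectively. Harmonic functions with exactly these boundary data are given by their Fourier transforms in $s$:

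$$\hat U_0=-[\![1/a]\!]\,q_y\,e^{-r|\xi|}\hat w,\qquad\hat W_0=-[\![a]\!]\,\frac{i\xi\cdot\nabla_\Gamma y}{|\xi|}\,e^{-r|\xi|}\hat w.$$

They are bounded by $C\|w\|_{C^1}$, since $w$ has compact support. The local Schauder estimates for the Dirichlet and Neumann problems show that $U-U_0$ and $W-W_0$ are negligible in $C^{1,\gamma}$ of the half-space.

The sum of the values of $\vartheta\,a\nabla y'\cdot\nabla z$ at $(s,r)$ and $(s,-r)$ is $\nabla_\Gamma z\cdot\nabla_sW+q_z\partial_rU$, up to a term negligible in $C^\gamma$. We substitute $W_0$ and $U_0$. The term containing $z'$ gives the same contribution. Consequently, up to a term negligible in $C^\gamma$,

$$(\vartheta g')(s,r)+(\vartheta g')(s,-r)=V(s,r),\qquad\hat V=2[\![g]\!](s_0)\,m\Big(s_0,\frac\xi{|\xi|}\Big)|\xi|\,e^{-r|\xi|}\hat w.\tag{5.6}$$

(2) *The effect of the filter.* Differentiating $\mathcal F$ gives, for $x\in\Gamma$,

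$$bLh(x)=h(x)\,\partial_{\mathbf n}\phi_\Omega(x)-\int_\Gamma K_\varepsilon(x-x')[\![g]\!](x')h(x')\,dx'+K_\varepsilon*g'(x).$$

Both $\partial_{\mathbf n}\phi_\Omega$ and $\int_\Gamma K_\varepsilon(\cdot-x')[\![g]\!](x')dx'$ equal $b/\varepsilon+O(1)$ in $C^2(\Gamma)$. Hence, up to a negligible term,

$$bLh(x)=\int_\Gamma K_\varepsilon(x-x')[\![g]\!](x')\big(h(x)-h(x')\big)dx'+K_\varepsilon*g'(x).$$

As in (5.3), the two terms are integrals of

$$\frac{h(s)-h(s+\varepsilon\sigma)}\varepsilon\qquad\text{and}\qquad g'(s+\varepsilon\sigma,\varepsilon\varrho)$$

against kernels which are smooth in $s$ and uniformly in the Schwartz class in the integration variables.

The first function has $Y$ norm at most $C(1+|\sigma|)\|h\|_X$. Its sup norm, and that of its image by $\varepsilon\nabla_s$, are at most $C(1+|\sigma|)\|h\|_{C^1}$. In the second integral, $\varepsilon\nabla_s$ can be moved onto the kernel by an integration by parts in $\sigma$, so piecewise $C^\gamma$ functions are mapped boundedly into $Y$.

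After multiplication by $\vartheta/b$, we may therefore replace the kernels by their flat versions at $s_0$, from which they differ by $O(\eta+\varepsilon)$. The error is negligible. Moving $\vartheta$ under the integrals costs at most $C_\eta\|h\|_Y$, which is also negligible.

The first term becomes the multiplier $\varepsilon^{-1}(1-e^{-|\varepsilon\xi|^2/2})$ applied to $w$. Since $K$ is even in $\varrho$, (5.6) turns the second into the multiplier

$$2m|\xi|\,e^{-|\varepsilon\xi|^2/2}\int_0^\infty e^{-\varrho^2/2-\varrho|\varepsilon\xi|}d\varrho=2m|\xi|\int_{|\varepsilon\xi|}^\infty e^{-\varrho^2/2}d\varrho.$$

Their sum is $\varepsilon^{-1}p(\varepsilon\xi)$. □

At $r=0$, formula (5.6) says that the shape Hessian has principal symbol $[\![g]\!]\,m\,|\xi|$. In the plane this is $[\![g]\!]\,|\xi|$, the second identity of the introduction.

## 6. The linearized iteration

**Lemma 6.1.** *Uniformly in $s_0$, for $\xi\neq0$, $0\le\kappa\le\bar\kappa$ and every multi-index $\alpha$,*

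$$|1-\kappa p(\xi)|\le e^{-c\kappa\min(|\xi|,1)},\qquad|\xi|^{|\alpha|}|\partial^\alpha p(\xi)|\le C_\alpha\min(|\xi|,1).$$

*Proof.* The second estimate and the bound $p\ge c\min(|\xi|,1)$ follow from (5.4), since $m$ is smooth and positive.

Let $p_1$ be the function (5.4) with $m=1$. For $t>0$ we have $t\int_t^\infty e^{-\varrho^2/2}d\varrho<e^{-t^2/2}$, so $p_1<1+e^{-|\xi|^2/2}$. As $p_1(0)=0$, we get $\sup p_1<2$. The definition of $\bar\kappa$ gives $\kappa p\le p_1$. Therefore $|1-\kappa p|\le1-c\,\kappa p$. □

From now on $\kappa_0=1$, $\kappa_n\in[0,\bar\kappa]$ for $n\ge1$, and $t_n=\varepsilon\sum_{i<n}\kappa_i$. The first and second order shape optimality conditions are

$$S=0,\qquad\frac{d^2}{dt^2}j(\Omega_{th})\Big|_{t=0}\ge c\,\|h\|^2_{L^2(\Gamma)}\quad\forall h\in C^\infty(\Gamma),\tag{6.1}$$

for some $c>0$.

**Proposition 6.2.** *Assume (6.1). There exist $\mu,C>0$ such that, for small $\varepsilon$, every solution of $x_{n+1}=x_n-\varepsilon\kappa_n(Lx_n-f_n)$ satisfies*

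$$e^{\mu t_n}\|x_n\|_X\le C\Big(\|x_0\|_X+\max_{i<n}e^{\mu t_i}\|f_i\|_Y\Big).$$

*Proof.* Let $B$ be the bracket on the right. Let $A$, $A_*$, $A_0$ be the maxima over $i\le n$ of $e^{\mu t_i}\|x_i\|$ in the norms of $X$, $X_*$, $L^2$, respectively.

(1) *High frequencies.* The functions $w_i=\vartheta x_i$ satisfy

$$w_{i+1}=(I-\varepsilon\kappa_iP)w_i+\varepsilon\kappa_i\tilde f_i,\qquad\tilde f_i=\vartheta f_i+P(\vartheta x_i)-\vartheta Lx_i.$$

Let $\Delta_l$, $l\ge0$, be the Littlewood–Paley projection onto $|\xi|\sim2^l$, and set $\lambda_l=\min(2^l,1/\varepsilon)$. Consider the symbol $\prod_{i\le i'<n}(1-\kappa_{i'}p(\varepsilon\xi))$. By Lemma 6.1 and the Leibniz rule, its derivative of order $\alpha$ on $|\xi|\sim2^l$ is bounded by

$$C_\alpha2^{-l|\alpha|}\big(1+\lambda_l(t_n-t_i)\big)^{|\alpha|}e^{-c\lambda_l(t_n-t_i)}.$$

The differentiated factors and the factor with $i'=0$ only affect the constant. Estimating the $L^1$ norm of the kernel, we see that this multiplier, composed with $\Delta_l$, has norm at most $Ce^{-c\lambda_l(t_n-t_i)}$ on $L^\infty$, with a smaller $c$.

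For $\mu\le c/2$, Duhamel's formula and $\varepsilon\lambda_l\le1$ give

$$e^{\mu t_n}\|\Delta_lw_n\|_\infty\le C\|\Delta_lw_0\|_\infty+C\lambda_l^{-1}\max_{i<n}e^{\mu t_i}\|\Delta_l\tilde f_i\|_\infty.$$

Now $2^{l(1+\gamma)}/\lambda_l\le2^{l\gamma}+\varepsilon2^{l(1+\gamma)}$. The dyadic characterization of Hölder norms therefore yields

$$e^{\mu t_n}\|w_n\|_X\le C\Big(\|w_0\|_X+\max_{i<n}e^{\mu t_i}\|\tilde f_i\|_Y+e^{\mu t_n}\|w_n\|_\infty\Big).$$

The same holds for earlier indices.

Cover $\Gamma$ by finitely many balls of radius $\eta/4$, with associated cutoffs $\vartheta$. Then $\|x\|_X\le C\max_\vartheta\|\vartheta x\|_X+C_\eta\|x\|_{C^1}$, with $C$ independent of $\eta$. Lemma 5.2 gives

$$A\le C\eta A+C_\eta(B+A_*+\varepsilon A).$$

We fix $\eta$ small, take $\varepsilon$ small, and interpolate $X_*$ between $X$ and $L^2$. This gives $A\le C(B+A_0)$.

(2) *The $L^2$ norm.* Let $\langle x,w\rangle=\int_\Gamma b\,xw\,ds$, with norm $|\cdot|_b$. By (6.1) and (5.2),

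$$\langle Lx,x\rangle\ge c_1|x|_b^2-C\varepsilon^{\gamma/2}\|x\|_X^2.$$

Squaring the recurrence and using $\|Lx\|_Y\le C\|x\|_X$, we obtain

$$|x_{i+1}|_b^2\le(1-c_1\varepsilon\kappa_i)|x_i|_b^2+C\varepsilon\kappa_i\big(\varepsilon^{\gamma/2}\|x_i\|_X^2+\|f_i\|_Y^2\big).$$

For $\mu\le c_1/4$, summation gives $A_0\le C(B+\varepsilon^{\gamma/4}A)$. Together with step (1), this proves $A\le CB$ for small $\varepsilon$. □

## 7. Convergence of the algorithm

**Theorem 7.1.** *Let $\Omega$ satisfy Assumption 3.2, and run the algorithm with $g^{\rm en}$, which is the topological derivative if $d=2$. The following statements are equivalent.*

*(a) The shape $\Omega$ satisfies (6.1).*

*(b) There exist $\delta,\varepsilon_0,\mu,C>0$ with the following property. For each $\varepsilon\le\varepsilon_0$ there is a fixed shape $\Omega_{h^\varepsilon}$ with $\|h^\varepsilon\|_X\le C\varepsilon$. For every initial shape $\Omega_{h_0}$ with $\|h_0\|_X\le\delta$, and all steps $\kappa_n\in[0,\bar\kappa]$, $n\ge1$, the iterates have the form $\Omega_n=\Omega_{h_n}$ and*

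$$\|h_n-h^\varepsilon\|_X\le C\exp\Big(-\mu\varepsilon\sum_{i<n}\kappa_i\Big)\|h_0-h^\varepsilon\|_X.\tag{7.1}$$

*In that case $|j(\Omega_{h^\varepsilon})-j(\Omega)|\le C\varepsilon^2$. If moreover $\sum\kappa_n=\infty$, then $\psi_n-\phi_{\Omega_n}\to0$ uniformly, together with all derivatives.*

*Proof.* We assume (a) in steps (1) to (3).

(1) *The fixed point.* Apply Proposition 6.2 with constant steps $\bar\kappa$; its proof also allows $\kappa_0=\bar\kappa$. With $f_n=0$, it shows that the powers of $I-\varepsilon\bar\kappa L$ tend to zero in norm, so $L$ is invertible. With $x_0=0$ and $f_n$ constant, it shows that $\|L^{-1}\|_{Y\to X}\le C$.

By Lemma 5.1 and the inverse function theorem, there is a ball of $X$, independent of $\varepsilon$, on which

$$\|h-h'\|_X\le C\|\mathcal F(h,0)-\mathcal F(h',0)\|_Y.\tag{7.2}$$

Since $\|\mathcal F(0,0)\|_Y\le C\varepsilon$, this ball contains $h^\varepsilon$ with $\mathcal F(h^\varepsilon,0)=0$ and $\|h^\varepsilon\|_X\le C\varepsilon$. Define the remainder $\mathcal R$ by

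$$b^{-1}\mathcal F(h^\varepsilon+x,v)=Lx+v-\mathcal R(x,v).$$

Then $\mathcal R(0,0)=0$, and Lemma 5.1 gives

$$\|D\mathcal R(x,v)\|\le C(\varepsilon+\|x\|_X+\|v\|_Y)(1+\|v\|_Y)^N.\tag{7.3}$$

(2) *A surface on which $\psi_n$ vanishes.* Since $\kappa_0=1$, we have $\psi_n=\sum_{i<n}\omega_{ni}\phi_{\Omega_i}$, where the weights sum to $1$ and satisfy

$$\omega_{ni}=\kappa_i\prod_{i<i'<n}(1-\kappa_{i'})\le\kappa_i\,e^{1-\ell_{ni}},\qquad\ell_{ni}=\sum_{i\le i'<n}\kappa_{i'}.$$

Suppose that $\Omega_i=\Omega_{h_i}$ for $i<n$. Then $\psi_n$ vanishes on $\partial\Omega_{h_n}$ if and only if

$$\sum_{i<n}\omega_{ni}\,\mathcal F\Big(h_i,\frac{h_n-h_i}\varepsilon\Big)=0.\tag{7.4}$$

Write $x_i=h_i-h^\varepsilon=u_i+\varepsilon e_i$, where $u_0=x_0$, $e_0=0$ and

$$u_n=\sum_{i<n}\omega_{ni}(x_i-\varepsilon Lx_i).$$

The definition of the weights gives

$$u_{i+1}=u_i-\varepsilon\kappa_i(Lu_i-f_i),\qquad f_i=e_i-L(\varepsilon e_i),\qquad\|f_i\|_Y\le C\|e_i\|_Y,\tag{7.5}$$

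and (7.4) becomes

$$e_n=\sum_{i<n}\omega_{ni}\,\mathcal R(x_i,v_{ni}),\qquad v_{ni}=\frac{u_n-u_i}\varepsilon+e_n-e_i.\tag{7.6}$$

Set $E_i=e^{-\mu t_i}\|x_0\|_X$, and assume inductively that $\|e_i\|_Y\le E_i$ for $i<n$. By Proposition 6.2, $\|u_i\|_X\le CE_i$ for $i\le n$. For any candidate $e_n$ with $\|e_n\|_Y\le E_n$, (7.5) then gives

$$\|x_i\|_X\le CE_i,\qquad\|v_{ni}\|_Y\le C(1+\ell_{ni})E_i\qquad(i\le n).\tag{7.7}$$

Also $\|\varepsilon v_{ni}\|_X\le CE_0$, so all arguments lie in the domain of $\mathcal F$.

We have $E_i=E_ne^{\mu\varepsilon\ell_{ni}}$ and, for $\mu\varepsilon\le1/2$,

$$\sum_{i<n}\omega_{ni}(1+\ell_{ni})^{N+2}e^{\mu\varepsilon\ell_{ni}}\le C.$$

By (7.3), the right hand side of (7.6) thus has norm at most $C(\varepsilon+E_0)E_n$, and Lipschitz constant at most $C(\varepsilon+E_0)$ with respect to $e_n$. For $\delta$ and $\varepsilon_0$ small, it is a contraction of the ball $\|e_n\|_Y\le E_n$. Its fixed point defines $h_n$.

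(3) *There are no other zeros.* We show that $[\psi_n<0]=\Omega_{h_n}$. By Lemma 2.1, the strict signs of Assumption 3.2 hold uniformly for all $\Omega_{h_i}$. Lemma 4.1 provides $M,c>0$ such that:

- outside the strip $|r-h_i(s)|\le M\varepsilon$, the function $\phi_{\Omega_i}$ has the sign of the phase and modulus at least $c$;
- in the strip $|r-h_i(s)|\le(M+2)\varepsilon$, we have $\varepsilon\partial_r\phi_{\Omega_i}\ge c$.

The indices with $\ell_{ni}>T$ have total weight at most $Ce^{-T}$. We fix $T$ so large that this weight is below $1/2$, and that these indices contribute at most $c/4$ to $|\psi_n|+\varepsilon|\nabla\psi_n|$. For the other indices, (7.7) gives $|h_n-h_i|\le\varepsilon$, provided that $E_0$ is small.

It follows that $\psi_n$ has the required sign outside the strip $|r-h_n(s)|\le(M+1)\varepsilon$, and is strictly increasing in $r$ inside it. It vanishes at $r=h_n(s)$, so $[\psi_n<0]=\Omega_{h_n}$. The same argument shows that $\Omega_{h^\varepsilon}$ is a fixed shape.

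The induction is complete, and (7.7) gives (7.1). The estimate on $j$ follows from $S=0$. If $\sum\kappa_n=\infty$, then $\phi_{\Omega_n}$ converges smoothly to $\phi_{\Omega_{h^\varepsilon}}$, and so do the weighted averages $\psi_n$.

(4) *The converse.* Assume (b). Proposition 4.2 gives $S=0$, so $L_0$ is symmetric for $\langle\cdot,\cdot\rangle$.

Take $\kappa_n=\bar\kappa$ for $n\ge1$ and $h_0=h^\varepsilon+\tau w$, with $w\ne0$ smooth. By (7.1) we may linearize (7.4) as $\tau\to0$. The limits $w_n$ of $(h_n-h^\varepsilon)/\tau$ exist and satisfy

$$w_{n+1}=w_n-\varepsilon\kappa_n\tilde Lw_n,\qquad\|w_n\|_X\le Ce^{-\mu t_n}\|w\|_X,$$

where $\tilde L=(D_v\mathcal F)^{-1}D_h\mathcal F$ is evaluated at $(h^\varepsilon,0)$. By Lemma 5.1, $\tilde L\to L_0$ in the norm of operators from $X$ to $C^0$.

We let $\varepsilon\to0$ and apply the Arzelà–Ascoli theorem. We obtain a curve $w(t)$, continuous in $X_*$, such that

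$$\dot w=-L_0w\ \text{ in }C^0,\qquad w(0)=w,\qquad|w(t)|_b\le C_we^{-\mu t}.$$

By symmetry of $L_0$, the product $\langle w(t+t'),w(t-t')\rangle$ does not depend on $t'$. Hence $|w(t)|_b^2\le|w|_b\,|w(2t)|_b$. Iterating this inequality and using the exponential bound gives $|w(t)|_b\le e^{-\mu t}|w|_b$. Differentiating at $t=0$ yields $\langle L_0w,w\rangle\ge\mu|w|_b^2$, which is (6.1). □

The theorem needs no line search. The next result covers the backtracking rule of [5, Section 8.2], with $\kappa_n=0$ whenever the search fails.

**Corollary 7.2.** *Let $d=2$, and let $\Omega$ satisfy Assumption 3.2 and (6.1). Suppose that, for $n\ge1$, full steps are taken until one would increase $j$, and that $j$ never increases afterwards. There exist $\delta,\theta>0$ such that, for $\|h_0\|_X\le\delta$ and small $\varepsilon$,*

$$\lim_{n\to\infty}j(\Omega_n)\le j(\Omega)+C\varepsilon^\theta.$$

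*Proof.* If no full step is rejected, Theorem 7.1 applies directly. Otherwise, let $h_n+\varepsilon v$ be the first rejected trial. By (7.7), $\|v\|_Y\le C$, and interpolation gives $\|\varepsilon v\|_{X_*}\le C\varepsilon^{\gamma/2}$.

Since $\mathcal F(h_n,v)=0$, Lemma 4.1 gives $\mathcal S(h_n)=-c(s)v+O(\varepsilon^\gamma)$, where $c(s)$ lies between two positive constants. By (3.4),

$$0<j(\Omega_{h_n+\varepsilon v})-j(\Omega_{h_n})\le\varepsilon\big(-c\|v\|_{L^2}^2+C\varepsilon^{\gamma/2}\big).$$

Hence $v$, $\mathcal S(h_n)$ and $\mathcal F(h_n,0)$ are $O(\varepsilon^{\gamma/4})$ in $L^2$.

The last function is bounded in $Y$. By interpolation, it is bounded by a positive power of $\varepsilon$ in the analogue of $Y$ with exponent $\gamma/2$. Estimate (7.2) for that exponent, with $h'=0$, bounds $\|h_n\|_{X_*}$ by such a power. This gives the estimate for $j(\Omega_n)$, and later values are not larger. □

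*Remark 7.3.*

1. Convergence persists when $f$, $J$ and $\nu$ are perturbed by a small amount $\eta$ in a sufficiently strong norm. Indeed, the bounds on the derivatives in Lemma 5.1 persist, while $\mathcal F(0,0)$ and $D\mathcal F(0,0)$ change by $O(\eta)$. Steps (1) to (3) then apply with the same $L$, and with $\varepsilon+\eta$ in place of $\varepsilon$ in (7.3). By Lemma 4.1, the resulting fixed shape has shape gradient $O(\varepsilon^\gamma)$.
2. Not every problem has a smooth interior limit. For the thermal compliance, $J=fy$ and $z=-y$. At a maximum point of $y|_\Gamma$, the inequality $[\![g]\!]\ge0$ forces $q_y=0$, and then $S=\nu$. If $\nu\ne0$, Proposition 4.2 thus excludes such a limit, and this problem lies outside the scope of Theorem 7.1.

## 8. Example

Let $D$ be the unit ball, and let $B_\rho$ be the concentric ball of radius $\rho$. For $0<R<1$ we choose

$$a^->a^+,\qquad\beta=\frac1{a^+}-\frac1{a^-},\qquad f=d,\qquad J=-fy,\qquad\nu=-\beta R^2.$$

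For $d=2$ this is the classical problem of the stiffest two-phase bar in torsion [18]. We set

$$c^\pm=\frac{d\,a^\mp}{(d-1)a^\pm+a^\mp},\qquad\Lambda=\frac{c^++c^-}2=\Lambda(1/d),\qquad R_1=\frac R{\sqrt\Lambda}.$$

**Theorem 8.1.**

1. *For every $d\ge2$, the ball $B_R$ is the unique global minimizer, up to null sets. It satisfies Assumption 3.2, with $\bar\kappa=1$, and (6.1). Thus statement (b) of Theorem 7.1 holds for the algorithm driven by $g^{\rm en}$.*
2. *Let $d\ge3$, so that $R_1<R$, and use $g^{\rm top}$. Fix $\rho_0\in(R/\sqrt{c^+},R]$. For small $\varepsilon$, the iteration with full steps started from $B_{\rho_0}$ converges to a fixed ball of radius $R_1+O(\varepsilon)$. Its shape gradient is $-\beta R^2(1-1/\Lambda)+O(\varepsilon)$. If $\rho_0<R_1$, no step increases $j$.*
3. *In the same setting, let $\Omega_0$ be any radial subset of this fixed ball, possibly empty. Then all iterates remain in that ball, whatever the steps.*

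*Proof.* Here $z=y$, and $a\nabla y=-x$ for every radial design.

(1) By the complementary energy principle, every design satisfies $\int_Dfy\le\int_D|x|^2/a$, with equality for radial designs. Hence, for every measurable $\Omega'$,

$$j(\Omega')-j(B_R)\ge\beta\int_{\Omega'\triangle B_R}\big||x|^2-R^2\big|\,dx.$$

This proves global optimality, uniqueness and (6.1). Moreover,

$$g^{\r m en}=\beta\Big(\frac{2a^\mp}{a^++a^-}|x|^2-R^2\Big)\quad\text{in the phase }\pm,$$

which has the required strict signs for $B_R$. Finally $m\equiv1$, because $\nabla_\Gamma y=0$.

(2) For radial designs, $g^{\rm top}=\beta(c^\pm|x|^2-R^2)$ in the phase $\pm$, with $c^-<1<\Lambda<c^+$. Therefore, among radial designs,

$$\Omega\subset\Omega'\ \Longrightarrow\ \phi_\Omega\ge\phi_{\Omega'}.\tag{8.1}$$

Let $I$ be a compact subinterval of $\big(R/\sqrt{c^+},\min(1,R/\sqrt{c^-})\big)$ containing $\rho_0$ and $R_1$ in its interior. The balls $B_\rho$, $\rho\in I$, satisfy (3.2) strictly and uniformly. By Lemma 4.1, $[\phi_{B_\rho}<0]$ is a ball whose radius $\mathcal T(\rho)$ depends continuously on $\rho$. By (8.1), $\mathcal T$ is nondecreasing.

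On $\partial B_\rho$ we have $\phi_{B_\rho}=\beta(\Lambda\rho^2-R^2)+O(\varepsilon)$. Thus $\mathcal T(\rho)>\rho$ for $\rho<R_1-C\varepsilon$, and $\mathcal T(\rho)<\rho$ for $\rho>R_1+C\varepsilon$. So $\mathcal T$ maps $I$ into itself, and each orbit converges monotonically to a fixed radius $R_1+O(\varepsilon)$.

The shape gradient of $B_\rho$ is $\beta(\rho^2-R^2)$. This gives its value in the limit. It also shows that $j$ does not increase when the radii increase towards $R_1+O(\varepsilon)<R$.

(3) Let $B^*$ be the fixed ball. If $\Omega_i\subset B^*$ for all $i<n$, then (8.1) gives $\psi_n\ge\phi_{B^*}$, whence $\Omega_n\subset B^*$. □

For instance, $d=3$ and $a^-=10a^+$ give $\Lambda=37/28$. As $\varepsilon\to0$, the computed ball then has about $66\%$ of the optimal volume, although it satisfies (3.2) strictly and solves the fixed point equation exactly.

## Appendix A. The mean value identity in elasticity

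Let $d\in\{2,3\}$, and let the phases have Hooke tensors $a^\pm\mathbb C$, with $\mathbb C$ isotropic and positive definite. We write $(e,e')=\mathbb Ce:e'$, and denote by $e_y^\pm$ and $e_z^\pm$ the traces of the direct and adjoint strains. The sensitivities are [2, 3, 4]

$$S=\nu+(a^--a^+)(e_y^-,e_z^+),$$

$$g^{\rm top,\pm}=\nu+(a^--a^+)\,a^\pm\Big(\big(a^\pm(I-\mathbb E)+a^\mp\mathbb E\big)^{-1}e_y^\pm,\ e_z^\pm\Big),$$

where $\mathbb E$ is the Eshelby tensor of the ball [11].

For $d=3$ and Poisson ratio $\nu_P$, the eigenvalues of $\mathbb E$ on spherical and trace-free strains are, respectively,

$$\frac{1+\nu_P}{3(1-\nu_P)}\qquad\text{and}\qquad\lambda=\frac{2(4-5\nu_P)}{15(1-\nu_P)}.$$

For $d=2$, its eigenvalue $\lambda$ on trace-free strains lies in $(1/2,1)$.

**Proposition A.1.** *The sensitivity $g^{\rm en}=\nu+ka(e_y,e_z)$ always satisfies $\{g^{\rm en}\}=S$. The identity $\{g^{\rm top}\}=S$ holds for all traces compatible with the transmission conditions if and only if $d=3$ and $\nu_P=1/5$.*

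*Proof.* Let $\mathcal N$ be the space of symmetrized products $w\odot\mathbf n$, $w\in\mathbb R^d$. Continuity of displacement and traction means that $e^\pm=t+q/a^\pm$, where $q\in\mathcal N$ and $t\in\mathcal N^\perp$ are the same on both sides. Hence

$$S=\nu+(a^--a^+)\Big((t_y,t_z)+\frac{(q_y,q_z)}{a^+a^-}\Big),$$

and the first claim follows as in Proposition 3.1.

If $d=3$ and $\nu_P=1/5$, then $\mathbb E=I/2$ and $g^{\rm top}=g^{\rm en}$.

Conversely, take $t_y=t_z=0$ and $q_y=q_z=\tau\odot\mathbf n$, with $\tau$ a unit tangent vector. This strain is trace-free, so $\{g^{\rm top}\}-\nu=\Lambda(\lambda)(S-\nu)$. By (3.6), the identity requires $\lambda=1/2$, which happens only in the stated case. □
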